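# A Short Convergence Proof for Stratified Semi-Stochastic Gradient Descent, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Mu, Liu and Fan on stratified semi-stochastic gradient descent (S3GD) asserts geometric convergence up to an error proportional to $\max_w|H(w)-P(w)|$, where $P$ is the average loss and $H$ is the average of its surrogates. We show by a three-sample example that this statement is false as printed. It becomes true, with the same step sizes, rate and coefficient, once the maximum is taken for each sample before averaging. We give a short, self-contained proof of the corrected theorem. After an affine term is moved from the loss to the regularizer, the gradient step and the proximal step can each be analyzed by expanding one square.

## 1 Introduction

Many learning tasks reduce to *regularized risk minimization*,

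$$
w^*=\arg\min_w\,\{F(w):=P(w)+R(w)\},\qquad P=\frac1n\sum_{i=1}^n\psi_i, \tag{1}
$$

with smooth convex losses $\psi_i$ and a convex, possibly non-smooth regularizer $R$.

Stochastic gradient steps for (1) are cheap but noisy. SVRG [2] and its proximal version Prox-SVRG [3] reduce the noise using exact gradients at a periodically updated snapshot. The S3GD method of Mu, Liu and Fan [1] avoids the full pass over the data by using surrogates $h_i$, interpolated from a few anchor points. Their main result [1, Theorem 3.1] says that the snapshots $w_s$ obey

$$
F(w_s)-F(w^*)-\Delta\le\rho^s\,[F(w_0)-F(w^*)-\Delta]. \tag{2}
$$

Here $\rho<1$ is the rate of Prox-SVRG, and $\Delta$ is an explicit multiple of

$$
\Delta_{H,P}=\sup_w|H(w)-P(w)|,\qquad H=\frac1n\sum_{i=1}^nh_i .
$$

The proof in [1] averages over the random samples, and we read (2) in expectation.

The usual obstacle in proving such bounds is an inner product between the gradient noise and the *next* iterate, which depends on that noise. Xiao and Zhang [3], followed by [1], control it with a gradient-mapping lemma, an auxiliary full-gradient iterate and non-expansiveness of the proximal map. We know of no later proof for S3GD. For exact snapshot gradients, the shortest argument we know is that of Allen-Zhu and Yuan [4], a version of which Fareed and Lodhi [5] give for the same $\rho$. It applies smoothness between consecutive iterates, splits the inner product, and absorbs the correlated part by Young's inequality.

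This paper makes three contributions.

- **A simpler proof.** We arrange for all the $\psi_i$ and $R$ to share a minimizer. The two halves of an iteration then separate, and the correlated inner product never appears.

- **A corrected theorem.** We prove (2) with all the constants of [1], but with $\Delta_{H,P}$ replaced by the larger quantity
$$
\overline\Delta_{H,P}=\frac1n\sum_{i=1}^n\sup_w|h_i(w)-\psi_i(w)|.
$$
The same proof gives the printed bound on every instance that satisfies the inequality claimed in [1, Lemma 3.2].

- **A counterexample.** We do not prove the printed theorem in general, because it is false. The errors $h_i-\psi_i$ can cancel in $H-P$ while still adding noise to the iterates.

Section 2 fixes the setting, and Section 3 proves the corrected theorem. Section 4 gives the counterexample, and Section 5 concludes. Numbered statements of [1] refer to its arXiv text.

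## 2 The Algorithm

### 2.1 Notations and Assumptions

**Notations:** Vectors lie in $\mathbb R^d$, the norm is Euclidean, and $\partial R$ is the subdifferential of $R$. Snapshots $w_s$ carry subscripts and inner iterates $w^k$ carry superscripts.

**Assumption 2.1 (strong convexity).** Each $\psi_i$ is convex, and $R$ is proper, closed and convex. The convexity parameters $\mu_P,\mu_R\ge0$ of $P$ and $R$ satisfy $\mu:=\mu_P+\mu_R>0$. Consequently

$$
F(w)-F(w^*)\ge\tfrac\mu2\|w-w^*\|^2. \tag{3}
$$

In [1] both parameters must be positive. Convexity of the individual $\psi_i$ is implicit there, since [1, Lemma 3.1] relies on it.

**Assumption 2.2 (smoothness).** Each $\nabla\psi_i$ is $L_i$-Lipschitz, and $L=\max_iL_i>0$. Like any function with an $L$-Lipschitz gradient, $f=\psi_i$ then satisfies

$$
f(u)\le f(w)+\nabla f(w)^\top(u-w)+\tfrac L2\|u-w\|^2\qquad\text{for all }u,w. \tag{4}
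$$

### 2.2 Algorithmic Framework

Let $g_i:\mathbb R^d\to\mathbb R^d$ be any approximation of $\nabla\psi_i$, and put $\bar g=\frac1n\sum_ig_i$. Fix $w_0\in\operatorname{dom}R$. Outer loop $s$ starts at $w^0=w_s$ and computes, for $k=0,\dots,m-1$,

$$
v^k=\frac1p\sum_{i\in\mathcal I_k}\big[\nabla\psi_i(w^k)-g_i(w_s)+\bar g(w_s)\big], \tag{5}
$$

$$
w^{k+1}=\arg\min_w\Big\{(v^k)^\top w+R(w)+\tfrac1{2\eta}\|w-w^k\|^2\Big\}. \tag{6}
$$

The mini-batch $\mathcal I_k$ consists of $p$ uniform indices, drawn with or without replacement and independently of the past. The next snapshot may be chosen by any rule such that

$$
F(w_{s+1})\le\frac1m\sum_{k=1}^mF(w^k). \tag{7}
$$

This includes the best inner iterate, which is how $w_{s+1}$ is defined in the proof of [1, Theorem 3.1]. It also includes the mean of the inner iterates. The pseudo-code of [1] keeps the last iterate instead, a variant that neither the convergence proof there nor ours covers.

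### 2.3 Gradient Approximation by Manifold Propagation

In S3GD, $\psi_i(w)=\psi(w^\top x_i)$ and

$$
g_i(w)=\Big(\sum_{z\in\mathcal Z}\gamma_z(x_i)\,\psi'(w^\top z)\Big)x_i. \tag{8}
$$

The anchors $z\in\mathcal Z$ are the training samples closest to the $k$-means centers. The weights $\gamma_z(x_i)$ are nonnegative and sum to one.

If $\beta$ is the least Lipschitz constant of $\psi'$, then $L=\beta\max_i\|x_i\|^2$. Hence $g_i$ is Lipschitz with constant $\beta\|x_i\|\max_z\|z\|\le L$. The same holds for the label-dependent losses of [1], where $\beta$ does not depend on the label.

The statement of [1] presupposes functions $h_i$ with $\nabla h_i=g_i$, and so do we whenever we mention them. They satisfy (4) by the preceding paragraph. Our analysis needs only a number $\delta<\infty$ such that

$$
\frac1n\sum_{i=1}^n\|g_i(w)-\nabla\psi_i(w)\|^2\le4L\delta\qquad\text{for all }w\in\operatorname{dom}R. \tag{9}
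$$

## 3 Convergence Analysis

Two short lemmas precede the theorem. The first bounds gradients by function values.

**Lemma 3.1.** *If a differentiable function $f$ satisfies (4), then*

$$
\|\nabla f(w)\|^2\le2L\,(f(w)-\inf f).
$$

*In particular, the surrogates of S3GD satisfy (9) with $\delta=\overline\Delta_{H,P}$.*

*Proof.* For the first claim, put $u=w-\nabla f(w)/L$ in (4). For the second, $f=h_i-\psi_i$ satisfies (4), because $h_i$ does and $-\psi_i$ is concave. Thus $\|g_i(w)-\nabla\psi_i(w)\|^2\le4L\sup|h_i-\psi_i|$, and we average over $i$. ∎

The second lemma gives all terms of the objective the same minimizer.

**Lemma 3.2.** *In analyzing (5)–(7) under Assumptions 2.1–2.2 and (9), we may assume that*

$$
w^*=0,\qquad \psi_i\ge\psi_i(0)=0,\qquad R\ge R(0)=0. \tag{10}
$$

*Proof.* Let $\ell_i$ be the affine tangent of $\psi_i$ at $w^*$, and let $\ell=\frac1n\sum_i\ell_i$. Replace

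$$
\psi_i\ \text{ by }\ \psi_i-\ell_i,\qquad g_i\ \text{ by }\ g_i-\nabla\ell_i,\qquad R\ \text{ by }\ R+\ell-F(w^*).
$$

Then $v^k$ becomes $v^k-\nabla\ell$, so both $F$ and the objective in (6) change only by constants. The iterates, the objective gaps, the assumptions and (9) are unaffected. The new $\psi_i$ and $R$ vanish at $w^*$ and have $0$ as a subgradient there. For $R$, this is the optimality condition $0\in\nabla P(w^*)+\partial R(w^*)$ of the original problem. Finally, translate $w^*$ to the origin. ∎

**Theorem 3.1.** *Let Assumptions 2.1–2.2 and (9) hold. Take $\eta\in(0,\frac1{8L})$ and $m$ such that*

$$
\rho=\frac1{\mu\eta(1-4L\eta)m}+\frac{4L\eta(m+1)}{(1-4L\eta)m}<1,
$$

*and set*

$$
\Delta=\frac{8\eta^2L\mu m}{\eta\mu\,(m-4\eta L(2m+1))-1}\,\delta. \tag{11}
$$

*Then for every $s\ge0$,*

$$
\mathbb EF(w_s)-F(w^*)-\Delta\le\rho^s\,[F(w_0)-F(w^*)-\Delta]. \tag{12}
$$

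*For S3GD one may take $\delta=\overline\Delta_{H,P}$ whenever this is finite.*

*Proof.* The last sentence follows from Lemma 3.1. For the rest, assume (10) and condition on $w_s$. Put $u^k=w^k-\eta v^k$ for $k=0,\dots,m$, where $v^m$ is given by (5) with one extra mini-batch drawn only for the analysis.

*Second moment.* Given $w^k$, the vector $v^k$ has mean $\nabla P(w^k)$. With $e_i=g_i(w_s)-\nabla\psi_i(w_s)$ and $\bar e=\frac1n\sum_ie_i$, each summand in (5) equals

$$
\nabla\psi_i(w^k)-[\nabla\psi_i(w_s)-\nabla P(w_s)]-[e_i-\bar e].
$$

Lemma 3.1 gives $\|\nabla\psi_i\|^2\le2L\psi_i$, and centering does not increase a second moment. The three terms therefore have second moments at most $2LP(w^k)$, $2LP(w_s)$ and $4L\delta$. Using $\|a+b+c\|^2\le4\|a\|^2+4\|b\|^2+2\|c\|^2$, Jensen's inequality over the mini-batch, and $P\le F$, we get

$$
\mathbb E\|v^k\|^2\le8L\,\big(\mathbb EP(w^k)+F(w_s)+\delta\big). \tag{13}
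$$

*Gradient step.* Expand $\|w^k-\eta v^k\|^2$. Convexity gives $\nabla P(w)^\top w\ge P(w)$, so by (13),

$$
\mathbb E\|u^k\|^2+2\eta(1-4L\eta)\,\mathbb EP(w^k)\le\mathbb E\|w^k\|^2+8L\eta^2(F(w_s)+\delta). \tag{14}
$$

*Proximal step.* Optimality in (6) means $u^k=w^{k+1}+\eta\xi$ for some $\xi\in\partial R(w^{k+1})$. Expand $\|w^{k+1}+\eta\xi\|^2$. Convexity gives $\xi^\top w^{k+1}\ge R(w^{k+1})$, so

$$
\|w^{k+1}\|^2+2\eta R(w^{k+1})\le\|u^k\|^2. \tag{15}
$$

*Summation.* Add (14) for $0\le k\le m$ and the expectation of (15) for $0\le k<m$. The squared norms telescope, and $P,R\ge0$, so

$$
2\eta(1-4L\eta)\sum_{k=1}^m\mathbb EF(w^k)\le\|w_s\|^2+8L\eta^2(m+1)(F(w_s)+\delta).
$$

Apply (7) on the left and (3) on the right, and use $m+1\le2m$ in the coefficient of $\delta$:

$$
\mathbb EF(w_{s+1})\le\rho F(w_s)+\frac{8L\eta}{1-4L\eta}\,\delta=\rho F(w_s)+(1-\rho)\Delta .
$$

The equality holds because the denominator in (11) is $(1-\rho)\mu\eta(1-4L\eta)m$. Subtracting $\Delta$, taking full expectations and iterating proves (12). ∎

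**Remarks:**

*(a) When the printed bound holds.* The theorem of [1] is (12) with $\delta=\Delta_{H,P}$. Its proof rests on [1, Lemma 3.2], which claims

$$
\frac1n\sum_i\|g_i(w)-\nabla\psi_i(w^*)\|^2\le2L\,(F(w)-F(w^*))+4L\Delta_{H,P}. \tag{16}
$$

The derivation of (16) bounds an average of minima from below by the minimum of the average, whereas that inequality goes the other way.

Suppose that an instance does satisfy (16). After our normalization, the left side of (16) is $\frac1n\sum_i\|g_i(w)\|^2$. Splitting each summand of (5) into $\nabla\psi_i(w^k)$ and $\bar g(w_s)-g_i(w_s)$ then gives

$$
\mathbb E\|v^k\|^2\le4L\,\mathbb EP(w^k)+4LF(w_s)+8L\Delta_{H,P}.
$$

This implies (13) with $\delta=\Delta_{H,P}$, and the rest of the proof is unchanged. So the printed bound follows wherever the lemma behind it is true.

*(b) Scope.* Condition (9) is meaningful even when no functions $h_i$ exist. For the square loss, the Jacobian of (8) is a multiple of $x_i(\sum_z\gamma_z(x_i)z)^\top$, which need not be symmetric. For the logistic loss, $\|g_i-\nabla\psi_i\|\le\|x_i\|$, so (9) always holds with a finite $\delta$. Taking $g_i=\nabla\psi_i$ and $\delta=0$ recovers the theorem of [3] for uniform sampling.

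*(c) Origin of the ingredients.* The first claim of Lemma 3.1 is standard [6, Theorem 2.1.5], and the second is an inequality of Landau type. Subtracting tangents to bound second moments, and summing over an outer loop, come from [2], [3]. The shifted estimator $v^k-\nabla P(w^*)$ appears in the analysis of SAGA [7]. Inequality (15) is classical, and Bertsekas [8, Proposition 2.1(b)] uses it to analyze alternating proximal and subgradient steps. Hofmann et al. [9] obtain an error floor in terms of gradient errors for a related method that shares gradients between neighbors.

Our contribution to the proof is to transfer the subtracted tangents to $R$ and to telescope through the points $u^k$. This removes the gradient-mapping lemma, auxiliary proximal iterate and non-expansiveness used in [1], [3]. It also removes the comparison of consecutive function values and the absorption of correlated noise used in [4], [5].

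## 4 A Counterexample to the Printed Statement

### 4.1 Description of the Instance

Take $d=1$, mini-batches of size one, and

$$
(x_1,x_2,x_3)=(3,5,6),\qquad\psi(t)=\tfrac12(t-1)^2,\qquad R(w)=\tfrac12w^2 .
$$

Then $L=36$, $\mu_P=70/3$, $\mu_R=1$ and $w^*=14/73$. The choice $\eta=1/576$, $m=100$ is admissible, with $\rho<0.66$.

Use one anchor. The cluster center is $14/3$, so the anchor is $z=5$, and (8) gives $g_i(w)=(5w-1)x_i$. For any constant of integration $\varepsilon\ge0$ we may take

$$
h_i(w)=\tfrac52x_iw^2-x_iw+\tfrac12+\varepsilon .
$$

These surrogates are convex and have $L$-Lipschitz gradients. Since $5\sum_ix_i=70=\sum_ix_i^2$, we have $H=P+\varepsilon$ and $\Delta_{H,P}=\varepsilon$. At $w=w^*$, inequality (16) reads $24(w^*)^2\le144\varepsilon$, which fails for small $\varepsilon$.

### 4.2 Failure of the Bound

**Proposition 4.1.** *On this instance, fix any $w_0$, any admissible $\eta$ and $m$, and any rule that selects $w_{s+1}$ from $w^1,\dots,w^m$, such as the best or the last iterate. Then*

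$$
\limsup_{s\to\infty}\ \mathbb EF(w_s)-F(w^*)>0 .
$$

*Consequently, (12) with $\delta=\Delta_{H,P}$ is false for $\varepsilon=0$ and for all sufficiently small $\varepsilon>0$.*

*Proof.* From an inner iterate $w$, drawing index $i$ leads to

$$
T_i=\frac{w-\eta v_i}{1+\eta},\qquad v_i=x_i^2w-5x_iw_s+\bar g(w_s).
$$

Let $(c_1,c_2,c_3)=(11,-27,16)$. Then $\sum c_i=\sum c_ix_i^2=0$, $\sum c_ix_i=-6$ and $\sum|c_i|=54$. Hence

$$
\sum_ic_i(T_i-w^*)=-\frac{30\eta}{1+\eta}\,w_s .
$$

So, whatever $w$ is, some index satisfies $|T_i-w^*|\ge\kappa|w_s|$, where $\kappa=\frac{5\eta}{9(1+\eta)}$.

Given $w_s$, such an index is drawn at all $m$ steps with probability at least $3^{-m}$. In that event $|w_{s+1}-w^*|\ge\kappa|w_s|$. Writing $r_s=(\mathbb E(w_s-w^*)^2)^{1/2}$ and $q=3^{-m/2}\kappa$, we obtain

$$
r_{s+1}\ge q\,(\mathbb Ew_s^2)^{1/2}\ge q\,(|w^*|-r_s). \tag{17}
$$

Thus $\max(r_s,r_{s+1})\ge q|w^*|/(1+q)$ for every $s$, and (3) gives the first claim.

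The iterates do not depend on $\varepsilon$. The printed bound would make the positive limit superior at most a fixed multiple of $\varepsilon$, which is impossible for small $\varepsilon$. ∎

An almost-sure reading of (2) would imply the bound in expectation, so it fails as well.

**Effect of the integration constant:** The failure persists when $H-P$ is nonconstant, so that $\Delta_{H,P}>0$ for every choice of constants. For small $\varepsilon>0$, take

$$
\psi(t)=\tfrac12(t-1)^2+\varepsilon\sin t,\qquad h_i(w)=\tfrac52x_iw^2-x_iw+\tfrac12+\tfrac{\varepsilon x_i}5\sin5w .
$$

Then $H-P$ is nonconstant and $\Delta_{H,P}\le2\varepsilon$. The sum $\sum c_iv_i$ differs from $30w_s$ by at most $2\varepsilon\sum|c_i|x_i=528\varepsilon$. The argument for (17) therefore gives $r_{s+1}\ge q(|w^*|-18\varepsilon-r_s)$. As $\varepsilon\to0$, the quantities $w^*$, $L$ and $\mu$ tend to their former values. The limit superior of the expected gap stays bounded away from zero, while the printed $\Delta$ tends to zero.

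## 5 Concluding Remarks

S3GD approaches a neighborhood of the optimum at the geometric rate announced in [1]. The size of that neighborhood is controlled by the errors of the individual surrogates, and the error of their average is not enough to control it. Once the losses and the regularizer share a minimizer, the proof consists of one second-moment bound and two expansions of a square. We have not determined whether (12) holds with the same constants when the snapshot is the last inner iterate.

## References

[1] Y. Mu, W. Liu and W. Fan, "Stochastic gradient made stable: A manifold propagation approach for large-scale optimization," arXiv:1506.08350, 2015.

[2] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NIPS*, 2013.

[3] L. Xiao and T. Zhang, "A proximal stochastic gradient method with progressive variance reduction," *SIAM J. Optim.*, 24(4):2057–2075, 2014.

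[4] Z. Allen-Zhu and Y. Yuan, "Improved SVRG for non-strongly-convex or sum-of-non-convex objectives," *ICML*, 2016.

[5] K. Fareed and A. Lodhi, "Variance reduction note 7: The convergence of Prox-SVRG," arXiv:2612.09832, 2026.

[6] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, 2004.

[7] A. Defazio, F. Bach and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," *NIPS*, 2014.

[8] D. P. Bertsekas, "Incremental gradient, subgradient, and proximal methods for convex optimization: A survey," arXiv:1507.01030, 2015.

[9] T. Hofmann, A. Lucchi, S. Lacoste-Julien and B. McWilliams, "Variance reduced stochastic gradient descent with neighbors," *NIPS*, 2015.
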